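\documentclass{amsart}

\newtheorem{thm}{Theorem}

\begin{document}
\title[Hidden Markov chains with rare transitions]{A short proof of the
entropy estimate for hidden Markov chains with rare transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary irreducible finite Markov chain with transition matrix $I+pA$
is observed through a memoryless channel whose matrix has distinct rows.
Peres and Quas proved that as $p\to0$, the entropy rate of the output is
within $O(p)$ of the joint entropy rate of input and output, and that the
gap is of order exactly $p$ if two distinct states joined by a transition
can emit a common symbol. We give a short proof, based on a linear
recursive inequality for a single Bhattacharyya coefficient.
\end{abstract}

\maketitle

Let $(X_n)$ be a stationary Markov chain on a finite set $S$, with
irreducible transition matrix $P$ and invariant distribution $\pi$. Each
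$X_n$ is sent through a memoryless channel with matrix $Q$, producing a
symbol $Y_n$ in a finite or countable alphabet $T$. Thus
\begin{equation}\label{eq:law}
\mathbb{P}(X_1^N=x,\ Y_1^N=y)
=\pi_{x_1}\prod_{t=2}^N P_{x_{t-1}x_t}\prod_{t=1}^N Q_{x_ty_t},
\end{equation}
where $X_1^N$ stands for $(X_1,\ldots,X_N)$. Following Peres and Quas
\cite{PQ}, we say that the channel is \emph{statistically distinguishing}
if no two rows of $Q$ are equal.

The \emph{rare transition regime} is the limit $p\to0$ for $P=P(p)=I+pA$.
Here $A$ is a fixed matrix whose rows sum to zero, with $A_{ii}<0$ and
$A_{ii'}\ge0$ for $i\ne i'$. Since $\pi P=\pi$ is equivalent to $\pi A=0$,
the distribution $\pi$ is the same for every $p$.

Logarithms are natural and $H$ denotes Shannon entropy. The entropy rate of
the output is $h(Y)=\lim_N\frac1NH(Y_1^N)$, that of the chain is
$h(P)=-\sum_{i,i'}\pi_iP_{ii'}\log P_{ii'}$, and
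$H_{\text{chan}}(i)=-\sum_jQ_{ij}\log Q_{ij}$ is the entropy of the $i$th
row of $Q$. The purpose of this note is to give a short proof of the main
result of \cite{PQ}.

\begin{thm}[Peres and Quas]\label{thm:main}
Suppose that $P(p)=I+pA$ is irreducible and that $Q$ is statistically
distinguishing. There is a constant $C>0$ such that, for all sufficiently
small $p>0$,
\begin{equation}\label{eq:main}
h(P(p))+\sum_i\pi_iH_{\mathrm{chan}}(i)-Cp\le h(Y)
\le h(P(p))+\sum_i\pi_iH_{\mathrm{chan}}(i).
\end{equation}

Suppose further that $P_{ii'}$, $Q_{ij}$ and $Q_{i'j}$ are all positive for
some states $i\ne i'$ and some symbol $j$. Then there is a constant $c>0$
such that, for all sufficiently small $p>0$,
\begin{equation}\label{eq:gap}
h(Y)\le h(P(p))+\sum_i\pi_iH_{\mathrm{chan}}(i)-cp.
\end{equation}
\end{thm}

The requirement $i\ne i'$ is not written in the statement in \cite{PQ}, but
it is used in the proof there and cannot be dropped. If $i=i'$ were
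allowed, a noiseless channel would satisfy the hypothesis, and
\eqref{eq:gap} is false for such a channel. A remark after the proof shows
that the hypothesis as stated here is also necessary for \eqref{eq:gap}.

Before \cite{PQ}, Nair, Ordentlich and Weissman \cite{NOW} and Chigansky
\cite{Chigansky} had estimated $h(Y)$ for two-state chains on the scale
$p|\log p|$. A later lower bound of Ordentlich \cite{Ordentlich} for the
binary symmetric channel is, as he notes, weaker than \eqref{eq:main} in
this regime. The only earlier proof of Theorem~\ref{thm:main} that we know
of is the original one. It cuts time into blocks of length $|\log p|^4$ and
decodes each block by maximum likelihood. It then controls the decoding
error by Hoeffding's inequality and adds up the entropy contributed by five
kinds of block. The proof below needs no decoder, large deviation estimate
or classification of blocks.

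Our tools are familiar ones. Bounding conditional entropy by square roots
of likelihoods goes back to R\'enyi \cite{Renyi}; see also \cite{HR}.
Inequality \eqref{eq:sqrt} below is a weak form of a bound from polar
coding, found in \cite[Proposition~2]{Arikan} for binary variables and in
\cite{STA} for uniform variables on larger alphabets. Following
Bhattacharyya coefficients through a recursion is standard in coding theory
\cite{Arikan,HA}. In the present problem, Chigansky \cite{Chigansky} used
the Bhattacharyya coefficient of the two rows of $Q$ along stretches where
the chain is constant. Here we apply it to the laws of the whole output,
with all transitions included. The reduction \eqref{eq:identity} and the
argument for \eqref{eq:gap} are taken from \cite{PQ}, the latter with a
shorter calculation. What is new is the proof of the lower bound in
\eqref{eq:main}, which is the main part of the theorem.

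We outline the strategy. Put $h(X|Y)=\lim_N\frac1NH(X_1^N|Y_1^N)$; the
limit exists by subadditivity. Expanding $H(X_1^N,Y_1^N)$ in two ways gives
\begin{equation}\label{eq:identity}
h(Y)=h(P)+\sum_i\pi_iH_{\text{chan}}(i)-h(X|Y).
\end{equation}
As $h(X|Y)\ge0$, it remains to show that $h(X|Y)\le Cp$, and that
$h(X|Y)\ge cp$ under the further hypothesis. The bound $Cp$ will be a
product of two factors of order $\sqrt p$. The first is the overlap between
the output laws from two different starting states. Each observation
shrinks this overlap by a fixed factor, while the possibility of a
transition adds only $O(\sqrt p)$ to it. The second factor arises because,
once $X_0$ is known, one of any two candidates for $X_1$ requires a
transition.

We need a little notation. For $a\in S$ and $w\in T^n$, let
$\mu_a(w)=\mathbb{P}(Y_1^n=w\,|\,X_1=a)$. Overlap is measured by the
\emph{Bhattacharyya coefficients}
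\[
B_n(a,b)=\sum_{w\in T^n}\sqrt{\mu_a(w)\mu_b(w)},\qquad
\beta_n=\max_{a\ne b}B_n(a,b).
\]
By the Cauchy--Schwarz inequality, $B_n(a,b)\le1$, with equality only if
the two laws coincide. Hence
\[
\rho=\beta_1=\max_{a\ne b}\sum_{j\in T}\sqrt{Q_{aj}Q_{bj}}
\]
is less than $1$, and it does not depend on $p$. Sums over pairs are always
over ordered pairs. Set
\[
\delta=\max_{a,b\in S}\ \sum_{(a',b')\ne(a,b)}\sqrt{P_{aa'}P_{bb'}}.
\]
Every term here contains an off-diagonal entry of $P$, so
$\delta=O(\sqrt p)$.

We also use one elementary inequality. Let $(q_u)$ be a finite probability
vector and put $s=\sum_u\sqrt{q_u}$. Applying $\log z\le z-1$ with
$z=q_u^{-1/2}$ for each $q_u>0$ gives
\[
-\sum_uq_u\log q_u\le2(s-1)\le s^2-1=\sum_{u\ne u'}\sqrt{q_uq_{u'}}.
\]
Take $q$ to be the law of a finite-valued random variable $U$ conditioned
on a discrete random variable $V$, and average over $V$. This yields
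\begin{equation}\label{eq:sqrt}
H(U|V)\le\sum_v\sum_{u\ne u'}
\sqrt{\mathbb{P}(U=u,V=v)\,\mathbb{P}(U=u',V=v)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first observe that for every $n\ge1$,
\begin{equation}\label{eq:sandwich}
H(X_1|X_0,X_2,Y_1)\le h(X|Y)\le H(X_1|X_0,Y_1^n).
\end{equation}
Indeed, $H(X_1^N|Y_1^N)=\sum_{t=1}^NH(X_t|X_1^{t-1},Y_1^N)$. For
$2\le t\le N-n$, conditioning on less shows that the $t$th term is at most
$H(X_t|X_{t-1},Y_t^{t+n-1})$. Conditioning on more shows that it is at
least $H(X_t|X_1^{t-1},X_{t+1}^N,Y_1^N)$, which equals
$H(X_t|X_{t-1},X_{t+1},Y_t)$ by \eqref{eq:law}. The other $n+1$ terms lie
in $[0,\log|S|]$. Using stationarity, dividing by $N$ and letting
$N\to\infty$ gives \eqref{eq:sandwich}.

Next we bound the overlap. Conditioning on $X_2$ gives
$\mu_a(jw)=Q_{aj}\sum_{a'}P_{aa'}\mu_{a'}(w)$ for $j\in T$ and $w\in T^n$.
The square root of a sum is at most the sum of the square roots, so
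\begin{equation}\label{eq:rec}
B_{n+1}(a,b)\le B_1(a,b)\sum_{a',b'}\sqrt{P_{aa'}P_{bb'}}\,B_n(a',b').
\end{equation}
When $a\ne b$, the term of the sum with $(a',b')=(a,b)$ is at most
$\beta_n$, and the others add up to at most $\delta$. Therefore
$\beta_{n+1}\le\rho(\beta_n+\delta)$, and
\begin{equation}\label{eq:beta}
\beta:=\limsup_{n\to\infty}\beta_n\le\frac{\rho\,\delta}{1-\rho}.
\end{equation}

Now apply \eqref{eq:sqrt} with $U=X_1$ and $V=(X_0,Y_1^n)$. Since
$\mathbb{P}(X_0=a,X_1=b,Y_1^n=w)=\pi_aP_{ab}\mu_b(w)$, we obtain
\begin{equation}\label{eq:ent}
H(X_1|X_0,Y_1^n)\le\sum_a\pi_a\sum_{b\ne b'}
\sqrt{P_{ab}P_{ab'}}\,B_n(b,b')\le\delta\beta_n,
\end{equation}
where the last step uses that $b\ne b'$ implies $(b,b')\ne(a,a)$. Together,
\eqref{eq:sandwich}, \eqref{eq:beta} and \eqref{eq:ent} give
\[
h(X|Y)\le\frac{\rho\,\delta^2}{1-\rho}=O(p).
\]
In view of \eqref{eq:identity}, this proves \eqref{eq:main}.

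For the second assertion, let $i\ne i'$ and $j$ be as in the hypothesis,
and take $p$ so small that the diagonal entries of $P$ are at least $1/2$.
The outcomes $(i,i,i',j)$ and $(i,i',i',j)$ of $(X_0,X_1,X_2,Y_1)$ have
probabilities
\[
\pi_iP_{ii}P_{ii'}Q_{ij}\qquad\text{and}\qquad
\pi_iP_{ii'}P_{i'i'}Q_{i'j}.
\]
Both are at least $\kappa p$, where
$\kappa=\frac12\pi_iA_{ii'}\min(Q_{ij},Q_{i'j})>0$. The two outcomes differ
only in the value of $X_1$, so one of them has conditional probability at
most $1/2$ given $(X_0,X_2,Y_1)$. That outcome alone contributes at least
$\kappa p\log2$ to $H(X_1|X_0,X_2,Y_1)$. By \eqref{eq:sandwich} and
\eqref{eq:identity}, inequality \eqref{eq:gap} holds with $c=\kappa\log2$.
\end{proof}

We close by remarking that if the further hypothesis of
Theorem~\ref{thm:main} fails, the same inequalities give $h(X|Y)=O(p^2)$,
so that \eqref{eq:gap} fails too. In that case, each pair $a\ne b$
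satisfies $B_1(a,b)=0$ or $P_{ab}=P_{ba}=0$. Under the first alternative,
$B_n(a,b)=0$ for all $n$, by \eqref{eq:rec}. Under the second, the terms of
the sum in \eqref{eq:rec} with $a'=b'$ either vanish or contain two
off-diagonal entries of $P$. They total $O(p)$, and the other terms total
at most $(1+\delta)\beta_n$. Thus $\beta\le\rho(1+\delta)\beta+O(p)$, which
forces $\beta=O(p)$. In \eqref{eq:ent}, the terms with $b=a$ or $b'=a$ now
vanish, and the rest total $O(p)\beta_n$. Hence $h(X|Y)=O(p^2)$.

\end{document}
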